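# On Schwarz-type Multigrid Methods of Nearly Linear Complexity for KKT Systems with Rough Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a one-shot multigrid method with Schwarz-type smoothers for optimality systems on quasi-uniform meshes in two and three dimensions. The state equation is coercive, has merely measurable coefficients, and may be convection dominated with bounded mesh Péclet number. The control has an $L^2$ cost and acts on an arbitrary set, through the source or through the coefficients. The state is observed on a polyhedral subdomain or on polyhedral surfaces. The Hessian may be indefinite, provided it is equivalent to the Gauss–Newton Hessian on the kernel of the constraint.

If the mesh resolves the regularization in the observed subdomain, a system with $N$ unknowns is solved in $O(N)$ exact arithmetic operations, up to logarithmic factors. The same bound holds for the set-up. For nonsymmetric state equations in three dimensions with volume observation, the set-up bound uses fast matrix multiplication and is $N^{6/5}$ without it. The method also solves the Oseen equations in nearly linear time for every bounded divergence-free wind, at bounded mesh Reynolds number.

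## 1 Introduction

This paper concerns the cost of solving the discretized optimality systems (KKT systems) of PDE-constrained optimization problems. Simon and Zulehner [21] constructed a Schwarz-type smoother for such a system and proved multigrid convergence independent of the mesh size $h$. They treated distributed control of $-\Delta+1$ on a convex polygon, for a fixed regularization parameter $\nu$. They stressed that their construction needs no knowledge of a Schur complement and should therefore reach more general problems. We ask how far a method built from patch problems alone can go, if its work is to be nearly proportional to the number $N$ of unknowns, uniformly in the parameters.

We have two kinds of problems in mind: identification of a diffusion coefficient with small $\nu$, and control of convection dominated equations. In both, a first-order operator dominates on coarse scales. Its direction field is typically produced by an outer iteration, so no smoothness should be assumed.

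One line of work obtains robustness in $\nu$ from the special structure of source control, see [20], [23], [7], and [16] for limited observation. For convection-diffusion control, [19] reduces the task to convection-diffusion solves, which must then be supplied. Multigrid methods for coefficient identification [1] and solvers for flows at high Reynolds number [12] perform well in experiments, but come without a uniform complexity bound.

A second line of work admits rough coefficients. Local solutions of elliptic equations can be approximated from spaces of logarithmic dimension [4], [2], and nearly linear solvers are known for symmetric diffusion problems [18]. Lower-order terms are treated in [3], with bounds that deteriorate as these terms become dominant.

A third line of work is algebraic. Diagonally dominant systems, even nonsymmetric ones, can be solved in nearly linear time [9]. This covers monotone schemes for scalar equations, but not the coupled systems considered here. Nested dissection [15] needs no such structure. With classical dense linear algebra it costs $O(N^{3/2})$ in two dimensions and $O(N^2)$ in three.

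The aim of this paper is to prove nearly linear complexity without smoothness or sign conditions on the matrix entries, and without conditions on the streamlines. The essential restriction is that the large terms are resolved by the finest mesh. A single method, which is given only the matrix, the positions of the unknowns and a bound for the condition number, yields the following results.

- KKT systems with control in the source or the coefficients are solved in nearly linear time under assumptions (A1)–(A3) of Section 4 (Theorem 3). In one three-dimensional case the set-up needs fast matrix multiplication.
- The Oseen equations with a bounded measurable divergence-free wind are solved in nearly linear time, for Reynolds numbers up to order $1/h$ (Theorem 4).
- So is every system on a grid whose matrix is local, is bounded, and has a symmetric part dominating the discrete Laplacian (Corollary 1).

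To our knowledge these bounds are new, also in two dimensions.

The heuristic reason is as follows. A signal transported over $\ell$ mesh widths is blurred over $\sqrt\ell$ mesh widths. So only about $\ell^{(d-1)/2}$ independent signals reach a cube of side $\ell$ from outside its neighborhood. For $d=3$, dense linear algebra on that many unknowns costs $\ell^3$, the volume of the cube. We prove estimates of this kind for rough coefficients and turn them into an algorithm.

Several ingredients are borrowed. The smoother is of restricted additive Schwarz type [8]. Coarse spaces of dominant local solutions appear in [2], and nested compression is standard in fast direct solvers, see, e.g., [17]. The iteration over layers in Lemma 5 follows [4]. Counting harmonic functions by traces of quadratic forms is an idea from geometric analysis [10], [14].

Section 2 introduces the method and Section 3 analyzes it in an abstract setting. The control problems are described in Section 4. Section 5 contains the central dimension estimates, and Section 6 completes the proof for KKT systems. The Oseen problem is treated in Section 7, followed by concluding remarks.

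## 2 The framework

Let $d\in\{2,3\}$, $n=2^J$ and $N=n^d$. Each unknown has a position in $\{0,\dots,n-1\}^d$, and at most $c_0$ unknowns share a position. Distances between positions are taken in the maximum norm. A matrix whose rows and columns have positions has *range* $R$ if its entries vanish at distances greater than $R$. It is *local* if it has range 1.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean scalar product and the associated norms, and $\|\cdot\|_F$ for the Frobenius norm. For $S\subset\mathbb Z^d$ let $\mathbb R^S$ be the space of vectors supported in $S$, let $\chi_S$ be the orthogonal projection onto it, and put $\|v\|_S=\|\chi_Sv\|$.

A *cell* of level $k$ is a dyadic lattice cube of side $2^k$, so level 0 is the finest. For a cell $Q$ of side $\ell$, let $Q_t$ be the set of points at distance at most $t$ from $Q$. We write $3Q=Q_\ell$, $5Q=Q_{2\ell}$ and $7Q=Q_{3\ell}$.

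Consider a system

$$\mathcal Kz^*=f,\qquad \mathcal K\text{ local},\qquad \|\mathcal K\|\le1,\qquad\|\mathcal K^{-1}\|\le\kappa. \tag{1}$$

Neither symmetry nor definiteness is assumed. For a tolerance $\varepsilon\in(0,1)$ set

$$c_S=2\cdot5^{d/2},\qquad \delta_{J+1}=\varepsilon\,c_S^{-J},\qquad \delta_k=\frac{\delta_{k+1}}{4\kappa}\quad(k=J,\dots,1).$$

**Set-up.** We construct nested spaces $V_0\supset V_1\supset\dots\supset V_J$. Here $V_0$ is the whole space, and $V_k$ is a direct sum of spaces $V_Q\subset\mathbb R^Q$ over the cells of level $k$. Given $V_{k-1}$ and a cell $Q$ of level $k$, define the patch space and its norm by

$$W_Q=\chi_{5Q}V_{k-1},\qquad |v|_Q^2=\|v\|^2+\delta_k^{-2}\|\mathcal Kv\|_{3Q}^2 .$$

Choose $V_Q\subset\chi_QV_{k-1}$ such that

$$\operatorname{dist}(\chi_Qv,V_Q)\le\delta_{k+1}|v|_Q\quad\text{for all }v\in W_Q, \tag{2}$$

and such that $\dim V_Q$ is at most the number of singular values of $\chi_Q:(W_Q,|\cdot|_Q)\to\mathbb R^Q$ exceeding $\frac34\delta_{k+1}$. A truncated singular value decomposition achieves this. The factor $\frac34$ allows it to be computed approximately.

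**Cycle.** Start with $z=0$. For $k=1,\dots,J$ perform one smoothing step:

1. For each cell $Q$ of level $k$, compute the minimizer $s_Q\in W_Q$ of
$$\|s\|^2+\delta_k^{-2}\|f-\mathcal Kz-\mathcal Ks\|_{3Q}^2. \tag{3}$$
2. Replace $z$ by $z+\sum_Q\chi_Qs_Q$.

The result depends linearly on $f$ and is denoted by $\mathcal Bf$.

We count operations in exact real arithmetic, including square roots and comparisons. Let $\omega\in(2,3]$ be such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The classical algorithm has $\omega=3$, and $\omega=5/2$ is admissible by [11].

We use two facts from dense linear algebra. Positive definite matrices can be factorized and inverted in $O(m^\omega)$ operations by block recursion. For symmetric $M$ with $\|M\|\le1$, an orthogonal $U$ and a diagonal $\Lambda$ with $\|M-U\Lambda U^T\|\le\eta$ can be computed in $O(m^\omega\operatorname{polylog}(m/\eta))$ operations. The latter is classical for $\omega=3$. For general $\omega$, use [22] and orthonormalize the computed eigenvectors.

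Constants in $\lesssim$ and $\approx$ depend only on $d$, on the constant $c_0$ in the assumptions and, for finite elements, on the fixed geometry, the element type and the mesh regularity. We enlarge $c_0$ when convenient. The symbol $\tilde O$ additionally hides a fixed power of $\log(2N\kappa/\varepsilon)$, or of $\log(2N\kappa/\delta)$ when the tolerance is called $\delta$.

## 3 Multigrid convergence analysis

The analysis rests on a smoothing property and an approximation property. The first holds for every system (1) and gives convergence. The second determines the work.

We use the level-dependent norms

$$|||e|||_k^2=\min\{\|v\|^2+\delta_{k+1}^{-2}\|g\|^2:\ e=v+g,\ v\in V_k\}.$$

**Lemma 1** (Smoothing property). *Let $e$ and $e'$ be the errors $z^*-z$ before and after the step on level $k$. Then $|||e'|||_k\le c_S|||e|||_{k-1}$.*

*Proof.* Let $e=v+g$ be the optimal splitting with $v\in V_{k-1}$. Put $v_Q=\chi_{5Q}v$ and $a_Q^2=\|v\|_{5Q}^2+\delta_k^{-2}\|g\|_{5Q}^2$. By locality, the value of (3) at $s=v_Q$ is at most $a_Q^2$. Since $s_Q$ minimizes (3), whose quadratic part is $|s|_Q^2$, we obtain $|v_Q-s_Q|_Q\le a_Q$.

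By (2), orthogonal projection onto $V_Q$ gives

$$\chi_Q(v-s_Q)=v_Q'+g_Q',\qquad v'_Q\in V_Q,\qquad\|v_Q'\|\le a_Q,\qquad\|g_Q'\|\le\delta_{k+1}a_Q .$$

Now $e'=\sum v_Q'+(g+\sum g_Q')$. The cells are disjoint, $\sum a_Q^2\le5^d|||e|||_{k-1}^2$, and $\|g\|\le\frac14\delta_{k+1}|||e|||_{k-1}$. The claim follows. $\square$

For a cell $Q$ let $Z_Q=\{z:\chi_{3Q}\mathcal Kz=0\}$. Let $r(Q,\delta)$ be the least codimension of a subspace of $Z_Q$ on which $\|z\|_Q\le\delta\|z\|$. We say that $\mathcal K$ has the *approximation property with exponent $\gamma$* if

$$r(Q,\delta)=\tilde O(\ell^\gamma)\quad\text{for all cells }Q\text{ of side }\ell\le n\text{ and all }\delta\in(0,1). \tag{4}$$

Multiplying $\mathcal K$ by a nonzero scalar does not change $r$.

**Lemma 2.** *For a cell $Q$ of level $k\ge1$ we have $\dim V_Q\le r(Q,\delta_k)$.*

*Proof.* For $v\in W_Q$ put $v'=\mathcal K^{-1}\chi_{3Q}\mathcal Kv$. Then $\|v'\|\le\kappa\delta_k|v|_Q$, $v-v'\in Z_Q$ and $\|v-v'\|\le2|v|_Q$. Hence, on a subspace of codimension at most $r(Q,\delta_k)$,

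$$\|v\|_Q\le(\kappa\delta_k+2\delta_k)|v|_Q\le\tfrac34\delta_{k+1}|v|_Q .$$

The min-max principle completes the proof. $\square$

Together these lemmas give:

**Theorem 1.** *For every system (1), $\|I-\mathcal B\mathcal K\|\le\varepsilon$. If (4) holds with $\gamma\le d/2$, then the storage and the work for one cycle are $\tilde O(N)$, and the set-up costs $\tilde O(N+N^{\gamma\omega/d})$.*

*Proof.* On level $J$ there is one cell, and $Z_Q=\{0\}$. So $V_J=\{0\}$ by Lemma 2. By Lemma 1 the final error satisfies

$$\|e\|=\delta_{J+1}|||e|||_J\le\delta_{J+1}c_S^J\|z^*\|=\varepsilon\|z^*\|.$$

Since $\log(1/\delta_1)=\log(1/\varepsilon)+J\log(4\kappa c_S)$, Lemma 2 and (4) bound the dimensions of the spaces $V_Q$ on level $k$ by some $m_k=\tilde O(2^{k\gamma})$, $m_k\ge1$. We store an orthonormal basis of each $V_Q$ in terms of the bases of its children. For each cell $P$ of level $k-1$ we also store the matrix of the form $(\chi_P\mathcal Kv,\mathcal Kv')$ on $V_{k-1}$. It involves only the cells in $3P$.

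The matrix of $|\cdot|_Q^2$ is assembled from these matrices and has order $O(m_{k-1})$. The block of its inverse belonging to $Q$ equals $RR^*$, where $R$ is the map $\chi_Q:(W_Q,|\cdot|_Q)\to\chi_QV_{k-1}$. We diagonalize this block with accuracy $\eta=(\delta_{k+1}/4)^2$ and keep the eigenvectors whose computed eigenvalue exceeds $12\eta$. This gives an admissible $V_Q$. The forms on level $k$ follow by summing over children and changing bases. Thus the set-up costs $\tilde O(m_{k-1}^\omega)$ per cell.

In the cycle we keep the functionals $v\mapsto(\chi_P(f-\mathcal Kz),\mathcal Kv)$ on $V_{k-1}$. They supply the right-hand sides for (3), are updated with the stored forms, and are passed to the next level in the same way. At the end the corrections are summed from level $J$ down to level 0. All this costs $O(m_{k-1}^2)$ per cell. There are $N2^{-kd}$ cells of level $k$, and summation over $k$ gives the bounds. $\square$

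## 4 Application to optimal control problems

Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral Lipschitz domain. Let $\Omega_o\subset\Omega$ be an open polyhedral set, which may be empty or equal to $\Omega$. Let $\Sigma$ be a finite union of $(d-1)$-dimensional polytopes containing $\partial\Omega$ and $\partial\Omega_o$. We use a shape-regular quasi-uniform simplicial mesh of size $h$ that resolves $\Sigma$.

The space $Y_h$ for the state and the adjoint state consists of continuous piecewise linear functions, possibly with Dirichlet conditions on part of $\partial\Omega$. The controls in $U_h$ are piecewise constant, or continuous and piecewise linear. We write out the scalar case. The proofs are the same for a fixed number of components with tensor coefficients.

The problem is to find $x=(y,u)\in Y_h\times U_h$ and $p\in Y_h$ such that

$$a(x,x')+b(x',p)=\langle f_1,x'\rangle,\qquad b(x,q)=\langle f_2,q\rangle\qquad\text{for all }x',q, \tag{5}$$

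where

$$b(x,q)=\lambda(y,q)+\int_\Omega u\,(g\cdot\nabla q+g_0q),\qquad \lambda(y,q)=\int_\Omega\sigma\nabla y\cdot\nabla q+(\beta\cdot\nabla y)q+c\,yq .$$

All coefficients are bounded and measurable, and they may depend on $h$. The Gauss–Newton Hessian is

$$a_0(x,x)=\int_{\Omega_o}y^2+\int_\Sigma\theta y^2+\int_\Omega\nu u^2,$$

with a bounded weight $\theta\ge0$ and a piecewise constant $\nu>0$. We assume:

**(A1)** $|\sigma|+h|\beta|+h^2|c|\le c_0$ in $\Omega$, and $\lambda(y,y)\ge c_0^{-1}\|y\|_{H^1(\Omega)}^2$ on $Y_h$.

**(A2)** $h|g|+h^2|g_0|\le c_0\sqrt\nu$ in $\Omega_o$.

**(A3)** The form $a$ is symmetric, and its matrix can be applied in $O(h^{-d})$ operations. Moreover, $c_0^{-1}a_0(x,x)\le a(x,x)\le c_0a_0(x,x)$ whenever $b(x,\cdot)=0$.

Since the diffusion is normalized, (A1) permits winds of size $1/h$. With Dirichlet conditions, uniformly elliptic $\sigma$ and $c\ge0$, coercivity holds for every divergence-free $\beta$. Where the control is absent or fixed by an active constraint, one sets $g=0$ and $g_0=0$. This set is arbitrary. For the model problem of [21], (A2) reads $\nu\gtrsim h^4$.

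In a Newton step for identifying a scalar coefficient $\sigma$, with current state $\bar y$ and adjoint state $\bar p$, we have $g=\nabla\bar y$, $g_0=0$ and

$$a(x,x)=a_0(x,x)+2\int_\Omega u\,\nabla y\cdot\nabla\bar p .$$

Here (A2) reads $\nu\gtrsim h^2|\nabla\bar y|^2$ in $\Omega_o$, and $a$ is in general indefinite. If $b(x,\cdot)=0$, then $\|y\|_{H^1}\le c_0\|\nabla\bar y\|_\infty\|u\|_{L^2}$. So (A3) holds if $4c_0\|\nabla\bar y\|_\infty\|\nabla\bar p\|_\infty\le\min\nu$. For Gauss–Newton steps (A3) always holds.

We pass to matrices. Let $\varphi_i$ and $\psi_j$ be the nodal bases of $Y_h$ and $U_h$. Multiply the $j$-th control coefficient by $\mu_j=(h^{-d}\int\nu\psi_j)^{1/2}$, and set

$$L_{ij}=h^{2-d}\lambda(\varphi_j,\varphi_i),\qquad X_{ij}=\frac{h^{2-d}}{\mu_j}\int_\Omega\psi_j(g\cdot\nabla\varphi_i+g_0\varphi_i).$$

Lumping the two volume integrals in $h^{-d}a_0$ gives a spectrally equivalent matrix $\hat A=\operatorname{diag}(D,I)$. With $B=(L\ \ X)$ and a rescaled multiplier, (5) has the matrix $\mathcal K$ below. We compare it with $\hat{\mathcal K}$:

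$$\mathcal K=\begin{pmatrix}A&B^T\\B&0\end{pmatrix},\qquad \hat{\mathcal K}=\begin{pmatrix}\hat A&B^T\\B&0\end{pmatrix}=\begin{pmatrix}D&0&L^T\\0&I&X^T\\L&X&0\end{pmatrix}.$$

By (A3), we may scale $A$ by a constant so that, for a constant $\alpha\in(0,\frac12]$,

$$\alpha\hat A\le A\le\hat A\quad\text{on }\ker B. \tag{6}$$

Positions are assigned by placing each node or barycenter in a grid of cubes of side $2h$. Then $\hat{\mathcal K}$ is local, and $N$ is comparable to the number of unknowns. We call a cell $P$ *regular* if the physical cube corresponding to $7P$ does not meet $\Sigma$. Since $\Sigma$ lies in finitely many hyperplanes, every cell $Q$ of side $\ell$ satisfies

$$\#\{\text{irregular cells of side }s\text{ in }3Q\}\lesssim(\ell/s)^{d-1}\qquad(s\le\ell). \tag{7}$$

The next definition collects what the dimension estimates need from the state equation.

**Definition.** Let $Q$ be a cell of side $\ell$. A local square matrix $L$ with $\|L\|\le c_0$ is *elliptic on $3Q$* if two conditions hold.

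**(E1)** For $H=1,2,4,\dots,\ell$ there is an orthogonal projection $\Pi_H$ on $\mathbb R^{3Q}$ such that $\|v-\Pi_Hv\|^2\le c_0H^2(Lv,v)$ for all $v\in\mathbb R^{3Q}$. It is block diagonal with respect to the cells of side $H$, and each block has rank at most $c_0$.

**(E2)** $\|v\|^2\le c_0s^2(Lv,v)$ for all $v$ supported in a cube of side $s$ contained in $3Q$.

**Lemma 3.** *The matrices $L$ and $L^T$ are elliptic on $3P$ for every regular cell $P$. Moreover, $\|\mathcal K\|$, $\|\hat{\mathcal K}\|$ and $\|\hat{\mathcal K}^{-1}\|$ are bounded by a number $\kappa\ge2$ that is polynomial in $1/h$, $\|A\|$, $\|D\|$ and $\|X\|$.*

*Proof.* By (A1), $\|L\|\lesssim1$. A vector $v\in\mathbb R^{3P}$ represents a function $v_h$ with compact support in $\Omega$, and $(Lv,v)\gtrsim h^{2-d}\|\nabla v_h\|_{L^2}^2$. On each cell let $\Pi_H$ project onto the coefficient vectors of constant functions. For a cell $S$ of side $H$, let $\tilde S$ be its physical cube enlarged by $h$. Scaling and Poincaré's inequality give

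$$\|v-\Pi_Hv\|_S^2\lesssim h^{-d}\min_{t\in\mathbb R}\|v_h-t\|_{L^2(\tilde S)}^2\lesssim H^2h^{2-d}\|\nabla v_h\|_{L^2(\tilde S)}^2 .$$

Summation proves (E1), and Friedrichs' inequality proves (E2).

Finally, $\|L^{-1}\|\lesssim h^{-2}$. Eliminating $y$ and $p$ from $\hat{\mathcal K}$ leaves the matrix $I+X^TL^{-T}DL^{-1}X\ge I$. This gives the bound for $\hat{\mathcal K}^{-1}$. $\square$

It suffices to invert $\hat{\mathcal K}$ approximately. The iteration below is constraint preconditioning [13], in the form of Braess and Sarazin [6]. It is the symmetric Uzawa iteration of [21] with the exact Schur complement, a choice regarded there as too costly for KKT systems.

**Lemma 4.** *If $\|I-\mathcal B\hat{\mathcal K}\|\le\alpha/(32\kappa^8)$, then $\|(I-\mathcal B\mathcal K)^j\|\le16\kappa^6(1-\alpha/2)^j$ for all $j\ge0$.*

*Proof.* Let $\mathcal M=I-\hat{\mathcal K}^{-1}\mathcal K$, so that $\|\mathcal M\|\le2\kappa^2$. The pair $(x',p')=\mathcal M(x,p)$ solves

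$$\hat Ax'+B^Tp'=(\hat A-A)x,\qquad Bx'=0 .$$

It does not depend on $p$. If $x\in\ker B$, testing with $x'$ and using (6) gives $\|x'\|_{\hat A}\le(1-\alpha)\|x\|_{\hat A}$. On $\ker B$ we have $\hat{\mathcal K}(x,0)=(\hat Ax,0)$, and therefore $\kappa^{-3/2}\|x\|\le\|x\|_{\hat A}\le\kappa^{1/2}\|x\|$.

Treating the first and last factors separately, we get $\|\mathcal M^j\|\le16\kappa^6(1-\alpha)^j$. So the norm $\sup_j(1-\alpha)^{-j}\|\mathcal M^je\|$ lies between $\|e\|$ and $16\kappa^6\|e\|$, and $\mathcal M$ contracts it by the factor $1-\alpha$. Since $\|I-\mathcal B\mathcal K-\mathcal M\|\le\alpha/(32\kappa^6)$, the matrix $I-\mathcal B\mathcal K$ contracts it by $1-\alpha/2$. $\square$

## 5 Approximation property

Fix a cell $Q$ of side $\ell$ and $\delta\in(0,1)$. In this section all vectors of unknowns lie in $\mathbb R^{3Q}$, and square matrices are restricted to this space. For a square matrix $T$ put

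$$\chi_t=\chi_{Q_t},\qquad Z_t(T)=\{v:\chi_tTv=0\}.$$

Let $\varrho(T)$ be the least codimension of a subspace of $Z_{\ell/2}(T)$ on which $\|v\|_Q\le\delta\|v\|$.

For $t\ge1$ define the shell $\Gamma_t=Q_{t+1}\setminus Q_{t-1}$. Each point lies in at most two shells. For $t\le\ell/2$, the shell $\Gamma_t$ meets $O((\ell/H)^{d-1})$ cells of side $H\le\ell$. For a local, possibly rectangular matrix $F$,

$$C_t(F):=F\chi_t-\chi_tF=\chi_{\Gamma_t}C_t(F)\chi_{\Gamma_t},\qquad\|C_t(F)\|\le2\|F\|. \tag{8}$$

We use symmetric positive definite matrices $E$ with $\|E\|\|E^{-1}\|\le C^2\ell^4$ for a constant $C\ge2$, and write $\|v\|_E^2=(Ev,v)$. Let $\mathcal E_s$ be the $E$-orthogonal projection onto $E^{-1}\mathbb R^{Q_s}$. Then $\mathcal E_sv$ agrees with $v$ on $Q_s$, and it has the least $E$-norm among such vectors. Singular values of $\mathcal E_s$ always refer to the $E$-norm on both sides. Set

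$$\tau=\lceil\log_2(C\ell^2/\delta)\rceil,\qquad w=\lfloor\ell/(4\tau)\rfloor .$$

If $\ell\lesssim\tau^3$, then $\varrho(T)\le c_0\ell^d=\tilde O(1)$. So we may assume that $w/\ell^{2/3}$ exceeds any fixed constant.

**Lemma 5.** *Let $T$ have range $w$. Suppose that, for $0\le s\le\ell/2-w$, the restriction of $\mathcal E_s$ to $Z_{s+w}(T)$ has at most $M$ singular values greater than $\frac12$. Then $\varrho(T)\le\tau M$.*

*Proof.* Since $\mathcal E_s$ preserves the values on $Q_s$, it maps $Z_{s+w}(T)$ into $Z_{s-w}(T)$ for $s\ge w$. Apply these maps successively for $s=\ell/2-(2j-1)w$, $j=1,\dots,\tau$. Their product preserves the values on $Q$. It has $E$-norm at most $2^{-\tau}$ on a subspace of codimension at most $\tau M$. On that subspace $\|v\|_Q\le C\ell^22^{-\tau}\|v\|\le\delta\|v\|$. $\square$

The next lemma is the main step. The interaction between the inside and the outside can be evaluated on any one shell. We may therefore choose a good shell and pay only for the coarse functions on it.

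**Lemma 6.** *Let $E=F^TF+G$, where $F$ is local, $\|F\|\le c_0$, and $G$ is symmetric and positive semi-definite. Let $m\ge1$ be an integer and $\Psi$ a linear map such that*

$$\|v-\Psi v\|\le\rho\|v\|_E,\qquad\operatorname{rank}(\chi_{\Gamma_t}\Psi)\le m,\qquad\operatorname{rank}(G\chi_t-\chi_tG)\le m$$

*for all $v$ and $1\le t\le\ell/2$. If $32c_0\rho\le w$, then the singular value hypothesis of Lemma 5 holds for $T=E$ with $M=6m$.*

*Proof.* Fix $s$. Let $\sigma_1\ge\dots\ge\sigma_M$ be the largest singular values, which we may assume to exist and be positive. Collect the corresponding $E$-orthonormal singular vectors in matrices $U$ and $U'$. Their columns lie in $Z_{s+w}(E)$ and $E^{-1}\mathbb R^{Q_s}$, respectively.

For $s<t\le s+w$ we have $\chi_tEU=0$ and $\chi_tEU'=EU'$. With $C_t=C_t(F)$, it follows that

$$\begin{aligned}\operatorname{diag}(\sigma_j)&=U'^TEU=U'^T(E\chi_t-\chi_tE)U\\&=(FU')^TC_tU-(C_tU')^TFU+U'^T(G\chi_t-\chi_tG)U .\end{aligned}$$

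Split $C_t=C_t\Psi+C_t(I-\Psi)$. By (8), the terms with $C_t\Psi$ and the last term together have rank at most $3m$. The remainder has nuclear norm at most

$$2c_0\Big(\|\chi_{\Gamma_t}FU'\|_F\,\|\chi_{\Gamma_t}(I-\Psi)U\|_F+\|\chi_{\Gamma_t}FU\|_F\,\|\chi_{\Gamma_t}(I-\Psi)U'\|_F\Big). \tag{9}$$

Since each point lies in at most two shells,

$$\sum_t\|\chi_{\Gamma_t}FU\|_F^2\le2M,\qquad\sum_t\|\chi_{\Gamma_t}(I-\Psi)U\|_F^2\le2\rho^2M,$$

and likewise for $U'$. By Cauchy's inequality, (9) is at most $8c_0\rho M/w$ for one of the $w$ values of $t$.

The distance in the nuclear norm from $\operatorname{diag}(\sigma_j)$ to the matrices of rank at most $3m$ is $\sum_{j=3m+1}^M\sigma_j\ge\frac M2\sigma_M$. Hence $\sigma_M\le16c_0\rho/w\le\frac12$. $\square$

We can now prove the dimension estimates.

**Theorem 2.** *Let $L$ be elliptic on $3Q$. Let $F$ be local, with $\|F\|\le c_0$ and $\|Lv\|_{3Q}\le c_0\|Fv\|$ for all $v\in\mathbb R^{3Q}$. Then:*

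*(a) $\varrho(L)=\tilde O(\ell^{(d-1)/2})$.*

*(b) $\varrho(F^TF)=\tilde O(\ell^{d(d-1)/(2d-1)})$.*

*(c) If $L$ is symmetric, then $\varrho(L)=\tilde O(1)$ and $\varrho(F^TF)=\tilde O(\ell^{(d-1)/2})$.*

*Proof.* The scales $H$ and $H'$ below are powers of two.

(a) Take $E=(L+L^T)/2$, which is admissible by (E2). For $v\in Z_{s+w}(L)$ and $s<t\le s+w$, the minimality of $\mathcal E_sv$ and (8) give

$$\|\mathcal E_sv\|_E^2\le(L\chi_tv,\chi_tv)=(C_t(L)v,\chi_tv)\le2c_0\|v\|_{\Gamma_t}^2. \tag{10}$$

Choose $H\approx\sqrt w$ with $32c_0^2H^2<w$. Let $m\lesssim(\ell/H)^{d-1}$ be a positive integer bounding the ranks of $\chi_{\Gamma_t}\Pi_H$.

Suppose that $2m$ singular values exceed $\frac12$, and collect their right singular vectors in $U$. By (10), all singular values of $\chi_{\Gamma_t}U$ are at least $(8c_0)^{-1/2}$. Subtracting a matrix of rank at most $m$ yields

$$\|\chi_{\Gamma_t}(I-\Pi_H)U\|_F^2\ge\frac m{8c_0}.$$

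Summing over $t$ and using (E1), we get $wm/(8c_0)\le4c_0H^2m$. This contradicts the choice of $H$. Lemma 5 gives $\varrho(L)\le2\tau m$, which proves (a).

(b) Choose $H\approx\ell^{d/(2d-1)}$, and set $G=H^{-4}\Pi_H$ and $E=F^TF+G$. Since $(Lv,v)\le c_0\|Fv\|\|v\|$, (E1) gives

$$\|v\|^2\le\|\Pi_Hv\|^2+c_0^2H^2\|Fv\|\|v\|,\qquad\text{hence}\qquad\|v\|\lesssim H^2\|v\|_E .$$

So $E$ is admissible, and it has range $w$. A second use of (E1), on a scale $H'$, gives

$$\|v-\Pi_{H'}v\|^2\lesssim H'^2\|Fv\|\|v\|\lesssim(H'H)^2\|v\|_E^2 .$$

Thus Lemma 6 applies with $\Psi=\Pi_{H'}$, where $H'\approx w/H$ with a sufficiently small constant. The commutator of $G$ with $\chi_t$ involves only the cells of side $H$ that meet $\Gamma_t$. We may therefore take

$$m\lesssim(\ell/H')^{d-1}+(\ell/H)^{d-1}\lesssim(\tau H)^{d-1}+(\ell/H)^d .$$

Lemma 5 gives $\varrho(E)\le6\tau m$.

A vector in $Z_{\ell/2}(F^TF)$ with $\Pi_Hv=0$ belongs to $Z_{\ell/2}(E)$. The condition $\Pi_Hv=0$ adds $O((\ell/H)^d)$ to the codimension. Since $H^{d-1}\approx(\ell/H)^d\approx\ell^{d(d-1)/(2d-1)}$, this proves (b).

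(c) First take $E=L$. Let $\eta$ be a cut-off function with Lipschitz constant $1/w$, equal to 1 on $Q_s$ and to 0 outside $Q_{s+w}$. For $v\in Z_{s+w}(L)$ we have $(Lv,\eta^2v)=0$. By symmetry and locality,

$$\|\mathcal E_sv\|_E^2\le(L\eta v,\eta v)=-\tfrac12\sum_{i,j}(\eta_i-\eta_j)^2L_{ij}v_iv_j\lesssim w^{-2}\|v\|^2 .$$

If $\Pi_Hv=0$, the right-hand side is $\lesssim(H/w)^2\|v\|_E^2$. Choose $H\approx w$ with a small constant. Lemma 5 gives $\varrho(L)\lesssim\tau^{d+1}$. This step is the argument of [4].

Now take $E=F^TF$ and $G=0$. By (E2), $\|v\|\lesssim\ell^2\|v\|_E$. Let $H\approx\sqrt w$, and let $P$ be a cell of side $H$ that meets $Q_{\ell/2+1}$. Then $3P\subset3Q$. Define $v_P\in\mathbb R^{3P}$ by $\chi_{3P}L(v-v_P)=0$. By (E2),

$$\|v_P\|\lesssim H^2\|Lv\|_{3P}.$$

Apply the estimate just proved to $v-v_P$ on the cell $P$, with tolerance $\ell^{-5}$. It gives a linear map $\Psi_P$ into $\mathbb R^P$, of rank $\tilde O(1)$, with

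$$\|v-v_P-\Psi_Pv\|_P\le\ell^{-5}\|v-v_P\|\lesssim\ell^{-3}\|v\|_E .$$

Let $\Psi v$ equal $\Psi_Pv$ on these cells and $v$ elsewhere. There are $O(\ell^d)$ such cells, and the cubes $3P$ have bounded overlap. Hence

$$\|v-\Psi v\|\lesssim H^2\|v\|_E,\qquad\operatorname{rank}(\chi_{\Gamma_t}\Psi)=\tilde O\big((\ell/H)^{d-1}\big).$$

If the constant in the choice of $H$ is small enough, Lemmas 6 and 5 complete the proof. $\square$

The following consequence involves no differential equation.

**Corollary 1.** *Let $\Delta_n$ be the standard $(2d+1)$-point Dirichlet Laplacian on $\{0,\dots,n-1\}^d$, with diagonal entries $2d$, acting on a fixed number of components. The following systems can be solved to relative accuracy $\varepsilon$ in $O(N\operatorname{polylog}(N/\varepsilon))$ operations, including the set-up and with classical matrix multiplication:*

*(i) $Lz=f$, for every local $L$ with $\|L\|\le c_0$ and $(Lv,v)\ge(\Delta_nv,v)$ for all $v$;*

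*(ii) $F^TFz=f$, for every local $F$ with at most $c_0$ rows per position, $\|F\|\le c_0$, and $\|Fv\|\ge\|\Delta_nv\|$ for all $v$.*

*Proof.* Merge blocks of $2^d$ positions, so that $F^TF$ is local too. By the discrete Poincaré and Friedrichs inequalities, $L$ and $\Delta_n$ are elliptic on every $3Q$. The condition numbers are $O(n^4)$. Theorem 2 (a) and (c) give (4) with $\gamma=(d-1)/2\le d/3$, and Theorem 1 applies after normalization. $\square$

## 6 Complexity of the one-shot method

We first show that the approximation property need only be checked on regular cells. Boundary conditions, interfaces and surface observations then enter only through the condition number.

**Lemma 7.** *Consider a system (1) and a family of regular cells satisfying (7). If $\gamma\ge d-2$ and (4) holds for regular cells, then it holds for all cells.*

*Proof.* Let $Q$ have side $\ell\ge8$; smaller cells are trivial. Partition $3Q$ into cells of side $\ell/8$. Subdivide irregular cells until each cell is regular or has side 1. By (7), the partition contains $O((\ell/s)^{d-1})$ cells of side $s$.

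A cell of side $s$ meets at most $s+1$ shells. Averaging over $1\le t\le\ell/2$, we find a shell $\Gamma_t$ with

$$\sum_{P\cap\Gamma_t\ne\emptyset}(\text{side of }P)^\gamma\lesssim\sum_{s=1,2,4,\dots,\ell/8}(\ell/s)^{d-2}s^\gamma\lesssim\ell^\gamma\log\ell .$$

The cells in this sum satisfy $3P\subset3Q$, so $Z_Q\subset Z_P$. Apply (4) to each of them with tolerance $\delta/(2\kappa(3\ell)^d)$; for cells of side 1 it holds trivially. We obtain a subspace of $Z_Q$ of codimension $\tilde O(\ell^\gamma)$ on which $\|z\|_{\Gamma_t}\le\delta\|z\|/(2\kappa)$.

For $z\in Z_Q$ we have $\mathcal K\chi_tz=C_t(\mathcal K)z$. By (8), $\|z\|_Q\le2\kappa\|z\|_{\Gamma_t}$, which completes the proof. $\square$

We return to the control problem and set

$$\gamma=\begin{cases}(d-1)/2&\text{if }\lambda\text{ is symmetric or }\Omega_o=\emptyset,\\[2pt] d(d-1)/(2d-1)&\text{otherwise.}\end{cases} \tag{11}$$

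**Lemma 8.** *The matrix $\hat{\mathcal K}$ satisfies (4) on regular cells, with the exponent (11).*

*Proof.* Let $P$ be regular, of side $s\ge8$, and let $z=(y,u,p)\in Z_P$. Thus

$$Dy+L^Tp=0,\qquad u+X^Tp=0,\qquad Ly+Xu=0\qquad\text{on }3P. \tag{12}$$

We use Theorem 2 with a tolerance $\delta'$ to be chosen. Call a vector *small* if its norm is at most $\delta'\|z\|$ times a fixed polynomial in $s$ and $\kappa$.

The cube $P_{s/2}$ consists of $4^d$ cells $P'$ of side $s/2$, and each satisfies $3P'\subset3P$. If $P$ contains unknowns, the physical cube of $7P$ lies either in $\Omega_o$ or in $\Omega\setminus\overline{\Omega_o}$.

*Observed case.* On $5P$ the matrix $D$ is diagonal with entries $\approx1$, and the entries of $X$ are bounded by (A2). For each $P'$ consider

$$F=\begin{pmatrix}D^{-1/2}L^T\\X^T\end{pmatrix},$$

with columns restricted to $3P'$ and rows to $5P$. This matrix is local and bounded, and $\|L^Tv\|\lesssim\|Fv\|$. By (12), $F^TF\chi_{3P'}p=0$ on $P'_{s/4}$.

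Apply Theorem 2 (b), or (c) if $\lambda$ is symmetric, with $L^T$ in place of $L$. After imposing $\tilde O(s^\gamma)$ linear conditions, $p$ is small on $P_{s/2}$. The first two equations of (12) then show that $y$ and $u$ are small on $P$.

*Unobserved case.* Now $L^Tp=0$ on $3P$. By Theorem 2 (a), $p$ is small on $P_{s/2}$ after imposing $\tilde O(s^{(d-1)/2})$ conditions. Since $\|X\|\le\kappa$, it follows that $u$ is small on $P_{s/2-1}$ and $Ly$ is small on $P_{s/2-2}\supset P_{s/4}$.

For each cell $P''\subset P$ of side $s/4$, let $y_0\in\mathbb R^{3P''}$ solve $\chi_{3P''}L(y-y_0)=0$. It depends linearly on $z$, and it is small by (E2). Apply Theorem 2 (a) to $y-y_0$. After $\tilde O(s^{(d-1)/2})$ further conditions, $y$ is small on $P$.

In both cases $z$ is small on $P$. Taking $\delta'$ to be $\delta$ divided by the polynomial changes only logarithmic factors. $\square$

This leads to the main result.

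**Theorem 3.** *Assume (A1)–(A3), and let $\kappa$ be as in Lemma 3. After a set-up independent of the right-hand side, one can compute an approximation $z$ to the scaled solution vector $z^*$ of (5) with*

$$\|z-z^*\|\le\varepsilon\|z^*\|$$

*using $\tilde O(N)$ operations and storage.*

*If $d=2$, or $\lambda$ is symmetric, or $\Omega_o=\emptyset$, the set-up costs $\tilde O(N)$ with classical matrix multiplication. In the remaining case it costs $\tilde O(N)$ with fast matrix multiplication and $\tilde O(N^{6/5})$ with classical multiplication. Apart from $c_0$, the coefficients and $\nu$ enter these bounds only through $\log\kappa$.*

*Proof.* The matrix $\hat{\mathcal K}/\kappa$ satisfies (1) with $\kappa^2$ in place of $\kappa$. By Lemmas 8 and 7 it has the approximation property with the exponent (11), and $d-2\le\gamma\le d/2$. Theorem 1 provides the operator $\mathcal B$ required in Lemma 4. Starting from zero, $O(\log(\kappa/\varepsilon))$ steps of $z\leftarrow z+\mathcal B(f-\mathcal Kz)$ give the stated accuracy.

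For $d=2$ we have $\gamma\le2/3$. For $d=3$ we have $\gamma=1$ in the first case of (11). In these cases $3\gamma\le d$. In the remaining case $\gamma=6/5$, so $\gamma\omega/d$ equals $1$ for $\omega=5/2$ and $6/5$ for $\omega=3$. $\square$

In particular, if the state is observed on surfaces only, (A2) is void and every $\nu>0$ is allowed in a Gauss–Newton step.

## 7 Application to the Oseen problem

Patch smoothers originate in fluid dynamics, and the same analysis applies there. With $\Omega$ and the mesh as above, consider

$$-\mu\Delta v+(\beta\cdot\nabla)v+\nabla\pi=f,\qquad\operatorname{div}v=0\quad\text{in }\Omega,\qquad v=0\quad\text{on }\partial\Omega,$$

where $\beta\in L^\infty(\Omega)^d$ and $\operatorname{div}\beta=0$. We use the Galerkin method with continuous velocities and pressures of fixed degree. The pressure is set to zero at one boundary vertex. We assume the inequality of Bercovier and Pironneau,

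$$\sup_{\phi_h\ne0}\frac{(\nabla q_h,\phi_h)_{L^2}}{\|\phi_h\|_{L^2}}\ge c_0^{-1}\|\nabla q_h\|_{L^2} \tag{13}$$

for all discrete pressures $q_h$, where $\phi_h$ ranges over the discrete velocities. It was introduced in [5] for Taylor–Hood elements. For the MINI element it follows by taking $\phi_h$ to be $\nabla q_h$ times the element bubbles.

**Theorem 4.** *Assume (13) and $h\|\beta\|_\infty\le c_0\mu$. Then the discrete Oseen system can be solved to relative accuracy $\varepsilon$, in the Euclidean norm of the coefficients of $(v,h\pi/\mu)$, in $O(N\operatorname{polylog}(N/\varepsilon))$ operations. This includes the set-up, uses classical matrix multiplication, and is uniform in $\mu$ and $\beta$.*

*Proof.* Divide by $\mu$, so that $\mu=1$ and $|\beta|\le c_0/h$. Use $p=h\pi$ as the pressure unknown, scale the pressure test functions likewise, and multiply the system by $h^{2-d}$. After a change of sign, the matrix is

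$$\mathcal K=\begin{pmatrix}A&B^T\\-B&0\end{pmatrix},\qquad\|\mathcal K\|\lesssim1 .$$

Identify functions with their coefficient vectors, and write $[v]=h^{1-d/2}\|\nabla v\|_{L^2}$. For $z=(v,p)$ we have

$$(\mathcal Kz,z)=[v]^2,\qquad\|Av\|\lesssim[v],\qquad[p]\lesssim\|B^Tp\| .$$

These follow from $\operatorname{div}\beta=0$, from the inverse inequality and the bound on $\beta$, and from (13), respectively. Since $\|B^Tp\|\le\|\mathcal Kz\|+\|Av\|$, we obtain

$$[v]^2+[p]^2\lesssim(\mathcal Kz,z)+\|\mathcal Kz\|^2=(Lz,z),\qquad L:=(I+\mathcal K^T)\mathcal K. \tag{14}$$

With positions assigned as in Section 4, both $\mathcal K$ and $L$ are local. Take $\Sigma=\partial\Omega$. By (14) and the proof of Lemma 3, $L$ is elliptic on $3P$ for each regular cell $P$.

If $P$ has side $s\ge2$ and $\mathcal Kz=0$ on $3P$, then $Lz=0$ on $P_{s/2}$. Theorem 2 (a) therefore gives (4) on regular cells, with $\gamma=(d-1)/2$.

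Both $v$ and $p$ vanish at a vertex, and the mesh is connected. So $\|z\|^2\lesssim h^{-C}([v]^2+[p]^2)$ for a constant $C$. By (14), $\|\mathcal K^{-1}\|$ is bounded by a polynomial in $1/h$. Lemma 7 and Theorem 1 finish the proof. $\square$

## 8 Concluding remarks

The results support the view taken in [21] that patch problems can replace structural knowledge of a Schur complement. For the problems considered here, the patch problems on coarse levels are allowed to grow. Theorem 2 shows that they grow slowly enough, however rough the coefficients are.

The resolution conditions carry real content. Without the bound on $\|F\|$, Corollary 1 (ii) would contain the normal equations of every local system with polynomial condition number, because any nonsingular matrix dominates $\Delta_n$ after scaling. We know of no nearly linear method for that class.

The analysis does not cover locally refined meshes, arbitrary measurable observation sets, or control costs involving derivatives. We do not know whether the exponent in Theorem 2 (b) is sharp. Finally, these are complexity bounds in exact arithmetic, with large powers of the logarithm. Rounding errors have not been analyzed, and no claim about practical running times is made.
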